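# Memory–Sample Trade-offs for Least Squares under Markovian Sampling Schemes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study least-squares regression from one trajectory of a Markov chain when the optimizer has bounded memory. Stochastic gradient descent is slowed down by the relaxation time $\tau$ of the chain, offline estimators often are not, and online methods that avoid the slowdown keep long replay buffers. We prove that such buffers are necessary. For Gaussian streams with noisy labels in dimension $d\ge\tau$, a memory of $B\le\tau$ samples leaves a worst-case slowdown of $\sqrt{\tau/B}$, up to logarithmic factors. The lower bound holds for all algorithms, and a filtered variant of SGD attains it. We also give a lower bound for each individual stream, in terms of its best linear filter. With noiseless labels, $d$ samples determine the solution, yet order $d(\tau/B)^{1/3}/\ln d$ samples are needed. This is a polynomial memory–sample trade-off for a perfectly conditioned linear problem.

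## 1. Introduction

Consider the least-squares objective

$$f(x)=\tfrac12\,\mathbb E\big[(\langle a,x\rangle-y)^2\big],\qquad x\in\mathbb R^d,\tag{1}$$

and suppose that the samples $(a_t,y_t)$ are read along the path of a Markov chain $(v_t)$. The standard method is Markov chain SGD (MC-SGD):

$$x_{t+1}=x_t-\gamma\,(\langle a_t,x_t\rangle-y_t)\,a_t .\tag{2}$$

If the chain forgets its past in $\tau$ steps, the general guarantees for (2) after $T$ steps are those of SGD on $T/\tau$ independent samples (Duchi et al., 2012; Even, 2023). No method does better on all chains, since a chain may repeat each sample $\tau$ times.

On many chains, however, samples are close without being equal, and their differences are as informative as independent samples. To use these differences, the optimizer has to remember the past. We ask how much memory this takes. The question comes from two lines of work.

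### 1.1 Experience replay and learning without mixing

Offline least squares can have rates that are essentially free of $\tau$ (Simchowitz et al., 2018; Ziemann and Tu, 2022). Nagaraj et al. (2020) show that constant-stepsize SGD pays the full factor $\tau$ even on a Gaussian autoregression. They reduce it to $\sqrt\tau$ on that chain with a replay buffer of size polynomial in $\tau$. Kowshik et al. (2021) remove the factor in linear system identification by replaying buffers in reverse order. Nakul et al. (2026) use a buffer to adapt to an unknown mixing time.

Even (2023) points out that the storage of reverse replay grows linearly with the mixing time, and analyzes the bufferless recursion under weak assumptions. That paper obtains linear convergence at a rate independent of the chain in the interpolation regime, provided each sampled loss is strongly convex. The losses in (1) are not.

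Existing lower bounds either concern a specific recursion, or hold for unlimited memory because the data lack the information (Nagaraj et al., 2020; Even, 2023; Beznosikov et al., 2023; Sarkar et al., 2026). They leave open whether a better algorithm could match offline rates without a buffer.

### 1.2 Learning under memory constraints

Memory–sample trade-offs are known for sparse regression with fewer than $d$ bits (Steinhardt and Duchi, 2015) and for discrete problems (Raz, 2017). Marsden et al. (2022) prove memory–query trade-offs for non-smooth convex optimization. Dagan et al. (2019) show that solving a linear system in one pass requires $\Omega(d^2)$ bits.

For regression on independent isotropic Gaussian samples, Sharan et al. (2019) prove that subquadratic memory forces $\Omega(d\ln\ln(1/\varepsilon))$ samples to reach error $\varepsilon$. This was recently raised to $\Omega(d\ln(1/\varepsilon))$ (OpenAI, 2026a,b), which SGD attains. Thus limited memory costs only a logarithmic factor on these independent samples. We show that it costs a polynomial factor on Markovian ones, already at constant accuracy.

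## 2. Markov chains preliminaries

Throughout, $c,C>0$ are universal constants whose values may change, and $B\ge1$ is an integer.

**Definition 1 (Gaussian streams).** Let $(z_t)_{t\ge1}$ be a centered real Gaussian process with unit variances, such that $R=(\mathbb E z_sz_t)_{s,t\le T}$ is invertible for every $T$. In the associated *Gaussian stream*, the $d$ coordinates of $(a_t)$ and the noise $(n_t)$ are independent copies of $(z_t)$, and

$$y_t=\langle a_t,x^\star\rangle+\sigma n_t .$$

The stream has *relaxation time at most* $\tau\in\mathbb N$ if, for all $t,j\ge1$, linear forms in $(z_s)_{s\le t}$ and in $(z_s)_{s\ge t+j\tau}$ have correlation at most $e^{-j}$.

Here $f(x)-f(x^\star)=\frac12\|x-x^\star\|^2$, so all the difficulty comes from temporal dependence. The case $\sigma=0$ is the interpolation regime. If the samples are functions of a stationary Markov chain with kernel $P$, the relaxation time is at most $\tau$ as soon as $P^\tau$ contracts centered $L^2$ functions by a factor $1/e$.

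Our hard instances are seasonal autoregressions. For integers $k,\ell\ge1$, the stream $\mathrm{AR}(k,\ell)$ is given by

$$z_t=\rho z_{t-k}+\beta g_t,\qquad \rho=e^{-1/\ell},\qquad \beta^2=1-\rho^2\le 2/\ell,\tag{3}$$

where $z_1,\dots,z_k,g_{k+1},g_{k+2},\dots$ are independent standard Gaussians. It describes $k$ slowly drifting sources that are read in turn. Windows of $k$ consecutive samples form a Markov chain, and the relaxation time is at most $k\ell$. The eigenvalues of $R$ are at least $(1-\rho)/(1+\rho)\ge1/(3\ell)$.

**Definition 2 (Bounded memory).** An *algorithm with $S$ bits* keeps a state $M_t=\Psi_t(M_{t-1},a_t,y_t)\in\{0,1\}^S$ and outputs a function $\hat x$ of its final state. These maps are arbitrary measurable functions, which may depend on $R,\sigma,T$ and a random seed. The algorithm has *free labels* if they may also depend on all labels received so far.

**Definition 3 (Effective sample size).** A matrix $W\in\mathbb R^{T\times T}$ has *order at most $B$* if, for every $j$, the submatrix $W_{\le j,>j}=(W_{st})_{s\le j<t}$ has rank at most $B$. We set

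$$\mathcal N_B(R)=\max_{W\neq0\text{ of order}\le B}\ \frac{\operatorname{tr}(WR)^2}{\operatorname{tr}(WRW^\top R)} .\tag{4}$$

For such a *filter* $W$, the sum $\sum_{s,t}W_{st}a_sy_t$ can be computed online from the past labels and $B$ auxiliary vectors. Without the rank constraint the maximum is $T$, attained at $W=R^{-1}$.

## 3. Contributions

Section 4 gives lower bounds for all algorithms with $Bd$ bits. On every Gaussian stream with noisy labels, such an algorithm extracts at most the information of $\mathcal N_B(R)$ independent samples, up to logarithmic factors. On seasonal autoregressions this yields a slowdown of $\sqrt{\tau/B}$. A different argument gives a slowdown of $(\tau/B)^{1/3}/\ln d$ for exact labels.

Section 5 shows that any $m$ samples with invertible covariance have effective sample size at least $\sqrt{mB}/4$. This leads to Filtered MC-SGD, whose slowdown is $\tilde{\mathcal O}(\sqrt{\tau/B})$ on every Gaussian stream with $B\le\tau\le d$.

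Section 6 draws the consequences. A buffer of about $\tau$ samples is necessary and sufficient to match the rates for independent samples, with or without noise. A constant number of vectors already reduces $\tau$ to $\sqrt\tau$.

## 4. Memory lower bounds under Markov chain sampling

### 4.1 Noisy labels

**Theorem 1.** *Let $d\ge2$ and $\sigma>0$, and let $x^\star$ be uniform on the unit sphere. The following bounds hold for every algorithm with $Bd$ bits, even with free labels.*

1. *On every Gaussian stream and for every $T$,*
$$\mathbb E\|\hat x-x^\star\|^2\ge c\min\Big\{1,\ \frac{d\sigma^2}{\mathcal N_B(R)\ln^2(2T)}\Big\}.$$
2. *For every integer $\tau\ge B$, there is a stream $\mathrm{AR}(k,\ell)$ with $k\ell\le\tau$ on which, for all $T\ge\tau$,*
$$\mathbb E\|\hat x-x^\star\|^2\ge c\min\Big\{1,\ \frac{d\sigma^2}{T}\sqrt{\frac\tau B}\Big\}.$$
3. *On $\mathrm{AR}(1,\tau)$, if each label is delivered $\tau$ steps after its features, item 2 holds with $\tau/B$ in place of $\sqrt{\tau/B}$.*

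The proof is in Appendix B. On $\mathrm{AR}(k,\ell)$, the new part of $y_t$ has to be correlated with $a_t-\rho a_{t-k}$. That part is independent of the past, so the algorithm must decide what to keep about $a_{t-k}$ before knowing its coefficient. Since $k$ such vectors are waiting at any time, only a fraction $B/k$ of them can be used.

Limiting Fisher information by a number of bits is a known method for independent samples (Hadar et al., 2019; Barnes et al., 2020). The additional step here makes these limits add up along a dependent stream.

### 4.2 The interpolation regime

When $\sigma=0$, any $d$ samples determine $x^\star$ almost surely, and Fisher information gives no bound.

**Theorem 2 (Interpolation).** *Let $d$ exceed a universal constant, let $B\le k\le d/4$, and let $x^\star\sim\mathcal N(0,I_d/d)$. Run any algorithm with $Bd$ bits on $T$ samples of $\mathrm{AR}(k,\ell)$ with $\sigma=0$. If*

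$$T\le c\,d\,\min\Big\{\ell,\ \frac{\sqrt{k/B}}{\ln d}\Big\},$$

*then $\mathbb P\big(\|\hat x-x^\star\|^2\le1/100\big)\le1/10$.*

Two choices of parameters are of interest. For $B\le\tau\le d/4$, take $\ell=\lfloor(\tau/B)^{1/3}\rfloor$ and $k=B\ell^2$, so that $k\ell\le\tau$. For a memory $S=Bd\le d^2/5$, take $k=\lfloor d/4\rfloor$ and $\ell=d$. Constant accuracy then requires, respectively,

$$T\ge \frac{c\,d}{\ln d}\Big(\frac\tau B\Big)^{1/3}\qquad\text{and}\qquad T\ge\frac{c\,d^2}{\sqrt S\,\ln d}.\tag{5}$$

In particular, $d^{2-2\alpha}$ bits force $\tilde\Omega(d^{1+\alpha})$ samples, for $0<\alpha\le1/2$. The theorem also covers independent label noise, which an algorithm could add itself.

The proof, in Appendix C, measures what the memory knows about $x^\star$ beyond the $k$ equations being read. To bound how fast this grows, we draw $q$ replicas of $x^\star$ from the posterior and let one memory serve them all. Each replica is then charged only $Bd/q$ bits.

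## 5. Analysis of Filtered MC-SGD

Our method replaces the gradient in (2) by $\sum_{s,t}W_{st}a_sr_t$, where the sum runs over a block of $m$ samples and $r_t$ is the residual. Good filters always exist.

**Proposition 1 (Square-root law).** *For every positive definite $R\in\mathbb R^{m\times m}$ and every $B\le m$,*

$$\mathcal N_B(R)\ge\tfrac14\sqrt{mB}.$$

**Computing the filtered gradient.** We use the standard state-space realization of a matrix of bounded order (Dewilde and van der Veen, 1998). Let the columns of $Q_t$ be an orthonormal basis of the column space of $W_{\le t,>t}$. There are at most $B$ of them. Deleting their last entries gives vectors in the range of $Q_{t-1}$, so

$$Q_t=\begin{pmatrix}Q_{t-1}F_t\\ u_t^\top\end{pmatrix},\qquad (W_{st})_{s<t}=Q_{t-1}p_t$$

for some vectors $u_t,p_t$ and matrices $F_t$ with $\|F_t\|\le1$. These coefficients do not depend on the data. As in Definition 2, they are part of the program.

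> **Algorithm 1: Filtered MC-SGD**
>
> **Input:** an $m\times m$ filter $W$ with $\operatorname{tr}(WR)=1$ for each block, a stepsize $\gamma$, and $x=0$.
>
> For each block:
> 1. Set $g=0$ and let $H$ be the empty matrix.
> 2. For $t=1,\dots,m$, read $(a_t,y_t)$, store $r_t=\langle a_t,x\rangle-y_t$, and update
> $$g\leftarrow g+r_tH^\top p_t+\Big(\sum_{s\le t}W_{ts}r_s\Big)a_t,\qquad H\leftarrow F_t^\top H+u_ta_t^\top .$$
> 3. Replace $x$ by the projection of $x-\gamma g$ onto the unit ball.
> 4. Skip $m$ samples before the next block.

Let $A$ be the matrix with rows $a_t^\top$. By induction, $H=Q_t^\top A_{\le t}$ after step $t$, and $g=A^\top Wr$ at the end of the block. The algorithm stores $\mathcal O(Bd)$ numbers and the $m$ residuals.

**Theorem 3 (Filtered MC-SGD).** *Assume $\|x^\star\|\le1$, and use on each block a filter that attains (4).*

1. *On every Gaussian stream, one block of length $T$ with $\gamma=1$ gives*
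$$\mathbb E\|\hat x-x^\star\|^2\le\varepsilon:=\frac{d+1+d\sigma^2}{\mathcal N_B(R)} .$$
2. *Let the relaxation time be at most $\tau$, with $\tau\ge B$, and let $\varepsilon\in(0,1)$. For suitable $m=\tilde{\mathcal O}(\tau)$ and $\gamma$, we have $\mathbb E\|\hat x-x^\star\|^2\le\varepsilon$ after*
$$T=\tilde{\mathcal O}\Big(\tau+d\sqrt{\frac\tau B}\,\Big(1+\frac{\sigma^2}{\varepsilon}\Big)\Big)$$
*samples. Here $\tilde{\mathcal O}$ hides powers of $\ln(2d\tau(1+\sigma)/\varepsilon)$.*

*Both items hold with error $2\varepsilon$ when each number is stored on $\mathcal O\big(\ln(2+dT(1+\sigma)/(\lambda\min\{1,\varepsilon\}))\big)$ bits, where $\lambda$ is the smallest eigenvalue of the block covariances.*

Proposition 1 is proved in Appendix A and Theorem 3 in Appendix D.

## 6. Discussion of our results

### 6.1 The exchange rate between memory and samples

Theorems 1.2 and 3.2 give the following.

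**Corollary 1.** *Let $d\ge2$, $B\le\tau\le d$ and $0<\varepsilon\le c\min\{1,\sigma^2\}$. Consider the Gaussian streams with relaxation time at most $\tau$ and $R\succeq I/(3\tau)$. To reach mean squared error $\varepsilon$ for all $\|x^\star\|\le1$,*

$$T=\tilde\Theta\Big(\frac{d\sigma^2}{\varepsilon}\sqrt{\frac\tau B}\Big)$$

*samples suffice on each of them with $\tilde{\mathcal O}(Bd)$ bits, and are necessary on one of them with $Bd$ bits.*

**Table 1.** Slowdown relative to independent samples, for $B\le\tau\le d/4$. Logarithmic factors are hidden.

| | Memory, in samples | Noisy labels | Interpolation |
|---|---|---|---|
| MC-SGD | $1$ | $\tau$ | $\tau$ |
| Replay on $\mathrm{AR}(1,\tau)$ (Nagaraj et al., 2020) | $\mathrm{poly}(\tau)$ | other noise model | $\sqrt\tau$ |
| Filtered MC-SGD, every stream | $B$ | $\sqrt{\tau/B}$ | $\sqrt{\tau/B}$ |
| Lower bound, all algorithms | $B$ | $\sqrt{\tau/B}$ | $(\tau/B)^{1/3}$ |

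In both columns, a polylogarithmic slowdown is possible on all streams exactly when $B=\tilde\Omega(\tau)$.

### 6.2 Linear filters are near-optimal on every stream

In Theorem 3.1 the residuals are the labels, up to sign. So with free labels and $\sigma\ge1$, Theorems 1.1 and 3.1 identify the minimax risk of each Gaussian stream as $\min\{1,d\sigma^2/\mathcal N_B(R)\}$. This holds up to logarithmic factors in the risk and the word length in the memory. It requires neither stationarity nor mixing. In this regime, adaptive replay and nonlinear compression cannot substantially improve on a fixed linear filter.

### 6.3 Scope of the results

In the interpolation regime we determine the buffer size at which the slowdown disappears, but not the exponent below it, which lies between $1/3$ and $1/2$.

Our algorithm needs to know $R$, and it uses the fact that features and labels share one temporal covariance. Theorem 1.3 shows that some such assumption is needed: with delayed labels, a memory of $\tilde{\mathcal O}(d)$ bits pays the whole factor $\tau$. Our lower bounds concern regression with a vector parameter. They do not apply to the matrix identification problem of Kowshik et al. (2021).

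**Conclusion.** Part of the price of Markovian sampling is due to limited memory. On Gaussian streams a few vectors remove its square root, and removing the rest requires storage linear in the relaxation time.

## A. Preliminary results

We write $\mathsf H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for relative entropy, all in nats. Both lower bounds are averages over a prior, so we may fix the seed and assume that the algorithm is deterministic.

### A.1 Forward and backward innovations

Write $R=LL^\top=UU^\top$, with $L$ lower triangular and $U$ upper triangular, both with positive diagonal. Then $L^{-1}z$ and $U^{-1}z$ are the forward and backward innovations of $z$. Their cross-covariance is

$$K=U^{-1}L .$$

This is a finite version of the phase function of prediction theory (Peller and Khrushchev, 1982). Triangular whitening in regression goes back at least to Hayashi and Sims (1983).

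**Lemma 1.** *The matrix $K$ is orthogonal. If $G$ has order at most $B$ and $\langle G,K\rangle=\|G\|_F^2$, then $\mathcal N_B(R)\ge\|G\|_F^2$. In particular, $\mathcal N_B(R)\ge\sum_{s\ge t}K_{st}^2$.*

*Proof.* We have $KK^\top=U^{-1}RU^{-\top}=I$. Define $W$ by $G=U^\top WL$. Since $U^\top$ and $L$ are invertible and lower triangular, $G_{\le j,>j}$ and $W_{\le j,>j}$ have the same rank. Moreover, $\operatorname{tr}(WR)=\langle G,K\rangle$ and $\operatorname{tr}(WRW^\top R)=\|G\|_F^2$. For the last claim, take for $G$ the lower triangular part of $K$. ∎

### A.2 Proof of Proposition 1

Let $b_0=\sum_{s\ge t}K_{st}^2$, $h=\lceil\sqrt{m/B}\rceil$ and $k=hB\ge\sqrt{mB}$. If $b_0\ge k/2$, Lemma 1 concludes. Assume therefore that $b_0<k/2$.

The matrix $(K_{st}^2)$ is doubly stochastic, so $\sum_{s,t}(t-s)K_{st}^2=0$. Hence

$$k\sum_{t-s>k}K_{st}^2\le\sum_{s<t}(t-s)K_{st}^2=\sum_{s>t}(s-t)K_{st}^2\le mb_0<\frac{mk}2 .$$

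The entries with $t-s\le k$ thus have squared mass at least $m/2$. For some residue class of $s$ modulo $h$, they have squared mass at least $m/(2h)\ge\sqrt{mB}/4$.

Let $G$ equal $K$ on these entries and vanish elsewhere. A nonzero row of $G_{\le j,>j}$ has its index in $(j-k,j]$ and in the chosen class. There are at most $k/h=B$ such rows, so Lemma 1 applies. ∎

## B. Lower bound with noisy labels: proof of Theorem 1

Write $\theta=x^\star$ and $\Pi_\theta=I-\theta\theta^\top$. Projecting $\hat x$ onto the unit ball can only reduce its error, so we assume $\|\hat x\|\le1$. The gradient in $\theta$ of the log-likelihood of the data is $\zeta/\sigma$, where $\zeta=A^\top R^{-1}n$. Set

$$V=\sup_{\|\theta\|=1}\mathbb E_\theta\big\|\mathbb E_\theta[\Pi_\theta\zeta\mid\hat x]\big\|^2 .$$

We first prove a spherical form of the van Trees inequality (Gill and Levit, 1995).

**Lemma 2.** *The risk $r=\mathbb E\|\hat x-\theta\|^2$ satisfies $r\ge\min\{1/4,\ \sigma^2d^2/(16V)\}$.*

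*Proof.* Let $F(\theta)=\mathbb E_\theta\hat x$, so that $\nabla F(\theta)=\mathbb E_\theta[\hat x\zeta^\top]/\sigma$. The divergence theorem on the sphere gives $\mathbb E\operatorname{tr}(\Pi_\theta\nabla F)=(d-1)\mathbb E\langle F,\theta\rangle$. Therefore

$$(d-1)(1-\sqrt r)\le(d-1)\mathbb E\langle\hat x,\theta\rangle=\sigma^{-1}\mathbb E\langle\hat x-\theta,\Pi_\theta\zeta\rangle\le\sigma^{-1}\sqrt{rV}.$$

If $r\le1/4$, the left side is at least $d/4$. ∎

To treat the three items together, suppose that $y_t$ is delivered at time $t+\delta$, with $\delta=0$ in items 1 and 2. Fix $\theta$. Let $\xi_s$ be the rows of $U^{-1}A\Pi_\theta$ and let $\eta=L^{-1}n$. The $\xi_s$ are standard Gaussian vectors in $\theta^\perp$, and the $\eta_t$ are standard Gaussian scalars. They are mutually independent and independent of $A\theta$. Also,

$$\Pi_\theta\zeta=\sum_{s,t}K_{st}\,\xi_s\eta_t .$$

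Let $\mathcal G_j$ be the $\sigma$-field generated by $(M_j,\ \xi_{>j},\ \eta_{\le j-\delta},\ A\theta)$.

**Lemma 3.** *For every $j$,*

$$\sum_{s\le j}\mathbb E\big\|\mathbb E[\xi_s\mid\mathcal G_j]\big\|^2\le2Bd.\tag{6}$$

*For each $s<t$ with $K_{st}\ne0$, choose a cut $j(s,t)\in[s,t+\delta)$ and set $\hat\xi_{st}=\mathbb E[\xi_s\mid\mathcal G_{j(s,t)}]$. For all other pairs, set $\hat\xi_{st}=\xi_s$. Then*

$$\mathbb E\big\|\mathbb E[\Pi_\theta\zeta\mid\hat x]\big\|^2\le\sum_t\mathbb E\Big\|\sum_sK_{st}\hat\xi_{st}\Big\|^2.\tag{7}$$

*Proof.* The variables $\xi_{\le j}$ are independent of $(\xi_{>j},\eta,A\theta)$, so $I(\xi_{\le j};\mathcal G_j)\le\mathsf H(M_j)\le Bd$. The squared norm of the mean of a law is at most twice its relative entropy to the standard Gaussian. This proves (6).

By triangularity, $a_t$ is a function of $(\xi_{\ge t},A\theta)$, and $y_t$ is a function of $(\eta_{\le t},A\theta)$. The run after time $j$, and hence $\hat x$, is therefore measurable for $\mathcal H_j=\mathcal G_j\vee\sigma(\eta)$.

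Furthermore, $\eta_{>j-\delta}$ is independent of $(\xi,\mathcal G_j)$, so $\mathbb E[\xi_s\eta_t\mid\mathcal H_j]=\mathbb E[\xi_s\mid\mathcal G_j]\,\eta_t$. The tower property, applied to each pair with its own cut, gives

$$\mathbb E[\Pi_\theta\zeta\mid\hat x]=\mathbb E\Big[\sum_t\eta_t\sum_sK_{st}\hat\xi_{st}\ \Big|\ \hat x\Big].$$

Each $\hat\xi_{st}$ is a function of $(\xi,A\theta,\eta_{<t})$. The terms of the sum over $t$ are thus martingale differences, and (7) follows from Jensen's inequality. ∎

**Proof of item 1.** There are $p=\lceil\log_2T\rceil$ levels of dyadic intervals. Each pair $s<t$ lies in exactly one product $\mathcal I\times\mathcal J$, where $\mathcal I$ and $\mathcal J$ are the left and right halves of a dyadic interval, intersected with $[1,T]$. We use the cut $j=\max\mathcal I$.

Let $\mu_1\ge\mu_2\ge\cdots$ be the singular values of $K_{\mathcal I\mathcal J}$, and let $e_i$ be its left singular vectors. The numbers $\omega_i=\mathbb E\|\mathbb E[e_i^\top\xi_{\mathcal I}\mid\mathcal G_j]\|^2$ satisfy $\omega_i\le d$, and $\sum_i\omega_i\le2Bd$ by (6). Hence

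$$\sum_{t\in\mathcal J}\mathbb E\Big\|\sum_{s\in\mathcal I}K_{st}\hat\xi_{st}\Big\|^2=\sum_i\mu_i^2\omega_i\le d\sum_{i\le B}\mu_i^2+2Bd\,\mu_{B+1}^2\le3d\sum_{i\le B}\mu_i^2 .$$

Fix a level, and let $G$ consist of the best rank-$B$ approximations of the blocks $K_{\mathcal I\mathcal J}$ of that level. Each submatrix $G_{\le j,>j}$ meets at most one block, so $G$ has order at most $B$. By Lemma 1, the display sums to at most $3d\,\mathcal N_B(R)$ over the level.

The pairs $s\ge t$ contribute at most $d\sum_{s\ge t}K_{st}^2\le d\,\mathcal N_B(R)$. Applying Cauchy–Schwarz to these $p+1$ groups in (7) gives $V\le3d(p+1)^2\mathcal N_B(R)$. Lemma 2 concludes. ∎

**Proof of items 2 and 3.** For $\mathrm{AR}(k,\ell)$ we have $(L^{-1}z)_t=g_t$ when $t>k$. By reversibility, $(U^{-1}z)_s=(z_s-\rho z_{s+k})/\beta$ when $s\le T-k$. The only nonzero entries of $K$ above the diagonal are therefore $K_{t-k,t}=-\rho$. Since $\|K\|_F^2=T$,

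$$\sum_{s\ge t}K_{st}^2=T-\rho^2(T-k)\le k+2T/\ell .$$

Choose as cut the multiple of $k+\delta$ in $[t-k,t+\delta)$. At most $(T+\delta)/(k+\delta)$ cuts are used, so (6) and (7) give

$$V\le2d\Big(k+\frac{2T}\ell\Big)+4Bd\,\frac{T+\delta}{k+\delta}.$$

For item 2, take $\delta=0$, $k=\lceil\sqrt{\tau B}\rceil$ and $\ell=\lfloor\tau/k\rfloor\ge\tau/(2k)$. Then $V\le24\,dT\sqrt{B/\tau}$. For item 3, take $k=1$ and $\ell=\delta=\tau$. Then $V\le14\,dTB/\tau$. Lemma 2 concludes. ∎

## C. The interpolation regime: proof of Theorem 2

### C.1 One step of the chain

Let $k,q\le d/4$. Let $A\in\mathbb R^{k\times d}$ and $\vartheta\in\mathbb R^d$ be independent standard Gaussians. Let $M$ be a finite-valued variable that depends on them in any way. Set $A'=\rho A+\beta\Xi$, where $\Xi$ is a standard Gaussian matrix independent of everything else.

Given $(M,A,A\vartheta)$, draw independent *replicas* $\vartheta_1,\dots,\vartheta_q$ from the conditional law of $\vartheta$. Let $\Theta\in\mathbb R^{d\times q}$ have these columns, and let $\Gamma=\Theta^\top\Theta$.

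**Lemma 4.** *If $\ln\det\Gamma$ is integrable and $d\ge8$, then*

$$I(\vartheta;M\mid A',A'\vartheta)\le I(\vartheta;M\mid A,A\vartheta)+\frac{k\beta^2}2+\frac{\mathsf H(M)+k+I(\Theta;\Xi\Theta\mid A\vartheta)}q .$$

*Proof.* We may assume that the right side is finite. Let $Y=A\Theta$, whose columns all equal $A\vartheta$, and let $Y'=A'\Theta=\rho Y+\beta\Xi\Theta$. Write $\nu$ for the standard Gaussian law on either matrix space, and define

$$D(\Theta\mid Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Theta\mid Y)\,\|\,\nu\big),$$

$$D(\Theta\mid A,Y)=\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Theta\mid A,Y)\,\|\,\nu(\cdot\mid A\Theta=Y)\big).$$

Define $D(A\mid Y)$ and $D(A\mid\Theta,Y)$ symmetrically, and use the same notation for $(A',Y')$.

*Step 1: sharing the memory.* Each $(M,A,\vartheta_j)$ has the law of $(M,A,\vartheta)$, and $\nu(d\Theta\mid A\Theta=Y)$ is a product over columns. Conditioning further on $M$ increases the mean relative entropy and makes the replicas independent. So

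$$D(\Theta\mid A,Y)\le q\,I(\vartheta;M\mid A,A\vartheta).\tag{8}$$

Relative entropy to a product measure is at least the sum of the relative entropies of the marginals. Together with convexity, this gives

$$q\,I(\vartheta;M\mid A',A'\vartheta)\le\mathbb E\,\mathrm{KL}\big(\mathrm{law}(\Theta\mid M,A',Y')\,\|\,\nu(\cdot\mid A'\Theta=Y')\big)\le D(\Theta\mid A',Y')+\mathsf H(M).\tag{9}$$

*Step 2: exchanging features and parameters.* Let $\varphi_A$ be the density of $A\Theta$ for fixed $A$ and $\Theta\sim\nu$. Let $\psi_\Theta$ be its density for fixed $\Theta$ and $A\sim\nu$. For every $Y$,

$$\nu(dA)\,\varphi_A(Y)\,\nu(d\Theta\mid A\Theta=Y)=\nu(d\Theta)\,\psi_\Theta(Y)\,\nu(dA\mid A\Theta=Y).$$

Indeed, both sides disintegrate $\nu\otimes\nu$ along $(A,\Theta)\mapsto A\Theta$, so they agree for almost every $Y$. Their integrals against continuous functions with compact support in the full-rank pairs are continuous in $Y$. Neither side charges rank-deficient pairs, as $k+q\le d$. So they agree for all $Y$.

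Compute the relative entropy of $\mathrm{law}(A,\Theta\mid Y)$ to this measure by the chain rule, in both orders:

$$D(A\mid Y)+D(\Theta\mid A,Y)-\mathbb E\ln\varphi_A(Y)=D(\Theta\mid Y)+D(A\mid\Theta,Y)-\mathbb E\ln\psi_\Theta(Y).\tag{10}$$

The same identity holds for $(A',Y')$.

*Step 3: comparing the two identities.*

(i) The term $\mathbb E\ln\varphi_A(Y)$ is a finite sum over columns, and depends only on the laws of the pairs $(A,\vartheta_j)$. It is therefore the same in both identities.

(ii) Let $\Pi$ be the projector onto the range of $\Theta$. Then $\ln\psi_\Theta(Y)=-\frac k2\ln\det(2\pi\Gamma)-\frac12\|A\Pi\|_F^2$. Since $\mathbb E\|A'\Pi\|_F^2=\rho^2\mathbb E\|A\Pi\|_F^2+\beta^2kq$, we get
$$\mathbb E\ln\psi_\Theta(Y)-\mathbb E\ln\psi_\Theta(Y')\le\beta^2kq/2.$$

(iii) As $Y'$ is a function of $(Y,\Xi\Theta)$, we have $D(\Theta\mid Y')\le D(\Theta\mid Y)+I(\Theta;\Xi\Theta\mid Y)$.

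(iv) Given $(\Theta,Y,\Xi\Theta)$, the matrix $A'(I-\Pi)$ is obtained from $A(I-\Pi)$ by an Ornstein–Uhlenbeck step, which preserves the Gaussian law. The extra conditioning on $\Xi\Theta$ does not change the conditional law of $A$. Convexity and data processing give $D(A'\mid\Theta,Y')\le D(A\mid\Theta,Y)$.

(v) We have $D(A'\mid Y')\ge0$. Next, $A\vartheta$ has covariance $dI_k$, and $\mathbb E(AA^\top)^{-1}=I_k/(d-k-1)$. Therefore
$$D(A\mid Y)=I(A;A\vartheta)\le\tfrac12\mathbb E\ln\det\big(d(AA^\top)^{-1}\big)\le\tfrac k2\ln\tfrac d{d-k-1}\le k .$$

By (8) and (v), all terms of (10) are finite. By (iii) and (iv), so are those of its primed version. Subtracting the two identities gives

$$D(\Theta\mid A',Y')\le D(\Theta\mid A,Y)+k+\beta^2kq/2+I(\Theta;\Xi\Theta\mid Y).$$

Combining this with (8) and (9) proves the lemma. ∎

### C.2 A potential and a truncated algorithm

Let $\theta=\sqrt d\,x^\star\sim\mathcal N(0,I_d)$. Group the samples into rounds $i=0,\dots,N$ of $k$ samples each, padding the last round if needed, so that $N\le T/k$. Round $i$ reveals $Z_i=(A_i,A_i\theta)$, and $A_{i+1}=\rho A_i+\beta\Xi_{i+1}$.

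For the analysis only, let $w_s=\sqrt s\,\theta+g$, where $g\sim\mathcal N(0,I_d)$ is independent of everything else. Our potential is

$$\Phi(M,Z)=\int_0^1I(\theta;M\mid Z,w_s)\,ds .$$

Averaging over such observations to control posterior covariances is the idea of stochastic localization (Eldan, 2020). We use the following identity (Payaró and Palomar, 2009). If $\mathcal F$ is a $\sigma$-field with $(\theta,\mathcal F)$ independent of $g$, then $\Sigma_s=\operatorname{Cov}(\theta\mid\mathcal F,w_s)$ satisfies $\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}\Sigma_s^2$. Consequently,

$$\int_0^1\mathbb E\operatorname{tr}\Sigma_s^2\,ds\le d.\tag{11}$$

Following the truncation idea of Raz (2017), we stop the algorithm when its state favors the true parameter too strongly. From now on, states are indexed by rounds. Let $M_0$ be the state after round $0$. For $i\ge1$, let $M_i^-$ be the result of running round $i$ from $M_{i-1}$, with an additional absorbing state $\dagger$. Define

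$$E_i=\big\{M_i^-\neq\dagger,\ \ p(M_i^-\mid\theta,A_i)>e^{2d}\,p(M_i^-\mid Z_i)\big\},$$

where $p$ denotes conditional probability mass functions. Set $M_i=\dagger$ on $E_i$, and $M_i=M_i^-$ otherwise.

**Lemma 5.**

1. *For $i\ge1$, $\ \Phi(M_i,Z_i)\le\Phi(M_{i-1},Z_i)+2-d\,\mathbb P(E_i)$.*
2. *For $i\ge0$ and $s\in[0,1]$, the law of $\theta$ given $(M_i,Z_i,w_s)$ has density at most $e^{2d}\Lambda$ with respect to its law given $(Z_i,w_s)$. Here $\Lambda$ is a function of $(M_i,Z_i,w_s)$ with $\mathbb E\Lambda\le2$.*

*Proof.* Data processing gives $\Phi(M_i^-,Z_i)\le\Phi(M_{i-1},Z_i)$. We drop the index $i$. Since $M$ is a function of $(M^-,\mathbf 1_E)$, the chain rule gives

$$I(\theta;M^-\mid Z,w_s)+\ln2\ge I(\theta;M\mid Z,w_s)+\mathbb P(E)\,I(\theta;M^-\mid Z,w_s,E),$$

where the last information is computed under $\mathbb P(\cdot\mid E)$. Under this law, $g$ is still independent of $(\theta,Z,M^-)$. Hence

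$$I(\theta;M^-\mid Z,w_s,E)\ge I(\theta;M^-\mid Z,E)-I(\theta;w_s\mid Z,E).$$

The event $E$ is determined by $(M^-,\theta,A)$. So on $E$,

$$\frac{p(M^-\mid\theta,A,E)}{p(M^-\mid Z,E)}\ge\frac{p(M^-\mid\theta,A)}{p(M^-\mid Z)}\,\mathbb P(E\mid Z)\ge e^{2d}\,\mathbb P(E\mid Z).$$

As $u\ln u\ge-1/e$, it follows that $\mathbb P(E)I(\theta;M^-\mid Z,E)\ge2d\,\mathbb P(E)-1/e$. The capacity bound for the Gaussian channel gives

$$\mathbb P(E)I(\theta;w_s\mid Z,E)\le\tfrac12\mathbb E[\|\theta\|^2\mathbf 1_E]\le d\,\mathbb P(E)+\tfrac12\mathbb E(\|\theta\|^2-2d)_+\le d\,\mathbb P(E)+\tfrac14 .$$

The last step uses $(u-d)_+\le u^2/(4d)$ with $u=\|\theta\|^2-d$. Integrating over $s$ proves item 1.

For item 2, set $Q(m\mid Z)=\mathbb P(M^-=m\mid Z)$ for $m\ne\dagger$, and $Q(\dagger\mid Z)=1$. When $i=0$, take $M^-=M_0$. Then $Q$ has total mass at most $2$, and $\mathbb P(M=m\mid\theta,A)\le e^{2d}Q(m\mid Z)$ by construction. Bayes' rule gives the claim with $\Lambda=Q(M\mid Z)/p(M\mid Z,w_s)$. ∎

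### C.3 The Gram matrix of the replicas

Fix $i$ and $s$, and write $(M,A,Z)=(M_i,A_i,Z_i)$ and $\Sigma_s=\operatorname{Cov}(\theta\mid M,Z,w_s)$. Given $w_s$, the vector

$$\vartheta=\sqrt{1+s}\,(\theta-\mathbb E[\theta\mid w_s])$$

is standard Gaussian and independent of $A$, and $Z$ is equivalent to $(A,A\vartheta)$. We are thus in the setting of Section C.1, conditionally on $w_s$.

We will use the Chernoff bound

$$\mathbb P(\chi_n^2\le ud)\le(2eu)^{d/4}\qquad(n\ge d/2,\ u>0).\tag{12}$$

**Lemma 6.** *For $d$ large enough, $\ln\det\Gamma$ is integrable and*

$$I(\Theta;\Xi\Theta\mid A\vartheta,w_s)\le C\ln d\,\Big(q+\frac{kq^2}{d^2}\big(d+\mathbb E\operatorname{tr}\Sigma_s^2\big)\Big).$$

*Proof.* Let $v$ be a unit vector, determined by $(M,Z,w_s)$, whose span contains $\mathbb E[\vartheta\mid M,Z,w_s]$. Write $\vartheta_j=\alpha_jv+\vartheta_j^\perp$ with $\vartheta_j^\perp\perp v$. Set

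$$\hat\alpha_j=\lceil\alpha_j\rceil,\qquad\hat r_j=\lceil\|\vartheta_j^\perp\|\rceil,\qquad\hat\Gamma=\hat\alpha\hat\alpha^\top+\operatorname{diag}(\hat r_j^2).$$

These $2q$ integers have second moments at most $4d$, so their joint entropy is at most $Cq\ln d$. Given $\Theta$, the $k$ rows of $\Xi\Theta$ are independent with law $\mathcal N(0,\Gamma)$. Conditioning on the integers and comparing with $\mathcal N(0,\hat\Gamma)$ gives

$$I(\Theta;\Xi\Theta\mid A\vartheta,w_s)\le Cq\ln d+\frac k2\,\mathbb E\sum_{j\le q}(\lambda_j-1-\ln\lambda_j),\tag{13}$$

where the $\lambda_j$ are the eigenvalues of $\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}$.

*The matrices $\Gamma$ and $\hat\Gamma$ are close.* Given $(M,Z,w_s)$, the $\vartheta_j^\perp$ are independent and centered. Their covariance is a compression of $(1+s)\Sigma_s$. So $\mathbb E\langle\vartheta_j^\perp,\vartheta_{j'}^\perp\rangle^2\le4\,\mathbb E\operatorname{tr}\Sigma_s^2$ for $j\ne j'$. Rounding changes each entry by a term of second moment at most $Cd$. Hence

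$$\mathbb E\|\Gamma-\hat\Gamma\|_F^2\le Cq^2\big(d+\mathbb E\operatorname{tr}\Sigma_s^2\big).\tag{14}$$

*They are not nearly singular.* Let $\Delta_j$ be the distance from $\vartheta_j$ to the span $\mathcal S_j$ of $v$ and the other replicas, and let $\kappa=\max_jd/\Delta_j^2$. Given $(Z,w_s)$, the projection of $\vartheta$ onto any fixed subspace of $\ker A$ is standard Gaussian. The subspace $\ker A\cap\mathcal S_j^\perp$ has dimension at least $d-k-q\ge d/2$. Condition on $(M,Z,w_s)$ and the other replicas, and apply Lemma 5.2 and (12). A union bound gives

$$\mathbb P(\kappa\ge u)\le2q\,(2e^9/u)^{d/4}.$$

In particular, $\mathbb E\kappa^4\le C$. Since $\hat r_j\ge\Delta_j$ and $(\Gamma^{-1})_{jj}\le\Delta_j^{-2}$,

$$\|\hat\Gamma^{-1}\|\le\kappa/d,\qquad\|\Gamma^{-1}\|\le q\kappa/d\le\kappa .$$

Together with $\mathbb E\operatorname{tr}\Gamma=qd$, this shows that $\ln\det\Gamma$ is integrable.

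*Conclusion.* Consider the event that $\kappa\le e^{11}$ and $\max_j\|\vartheta_j\|^2\le4d$. It fails with probability at most $e^{-cd}$.

On this event, $\|\hat\Gamma\|\le Cd^2$, so all $\lambda_j\ge c/d^2$. In this range $\lambda-1-\ln\lambda\le C(\lambda-1)^2\ln d$. The sum in (13) is then at most $C\|\Gamma-\hat\Gamma\|_F^2\ln d/d^2$, whose mean is bounded by (14).

Off this event, we use $\lambda-1-\ln\lambda\le\lambda+1/\lambda$. The sum is at most $\kappa(\operatorname{tr}\Gamma+\operatorname{tr}\hat\Gamma)$, whose second moment is polynomial in $d$. By Cauchy–Schwarz, its contribution to (13) is exponentially small. ∎

### C.4 End of the proof

Take $q=\lceil\frac d8\sqrt{B/k}\rceil$. For large $d$, we have $q\le\frac d4\sqrt{B/k}\le d/4$. Apply Lemma 4 conditionally on $w_s$, with $\mathsf H(M_i)\le Bd+1$. Integrating over $s$ and using Lemma 6 and (11), we obtain

$$\Phi(M_i,Z_{i+1})-\Phi(M_i,Z_i)\le\frac k\ell+\frac{Bd+1+k}q+C\Big(1+\frac{kq}d\Big)\ln d\le C\Big(\frac k\ell+\sqrt{Bk}\,\ln d\Big).$$

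Since $M_0$ is a function of $Z_0$, we have $\Phi(M_0,Z_0)=0$. Adding the inequalities above and those of Lemma 5.1 gives

$$\Phi(M_N,Z_N)+d\,\mathbb P(M_N=\dagger)\le C\,T\Big(\frac1\ell+\sqrt{\frac Bk}\,\ln d\Big)\le\frac d{100},$$

provided the constant in Theorem 2 is small enough. So the truncation changes the run with probability at most $1/100$, and some $s\in[0,1]$ satisfies $I(\theta;M_N\mid Z_N,w_s)\le d/100$.

Given $(Z_N,w_s)$, the vector $\theta$ is Gaussian and isotropic in $d-k$ directions, with variance at least $1/2$ in each. By (12), any ball of squared radius $d/100$ has conditional probability at most $(2e/50)^{d/4}\le e^{-d/2}$. By Fano's inequality, a function of $M_N$ lies within that distance of $\theta$ with probability at most

$$\frac{d/100+\ln2}{d/2}\le\frac3{100}.$$

The original algorithm therefore succeeds with probability at most $4/100$. ∎

## D. Filtered MC-SGD: proof of Theorem 3

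**Lemma 7.** *Let $\operatorname{tr}(WR)=1$ and $\operatorname{tr}(WRW^\top R)\le1/b$. For fixed $x$ and $e=x-x^\star$, the filtered gradient $g=A^\top W(Ae-\sigma n)$ satisfies*

$$\mathbb Eg=e,\qquad\mathbb E\|g-e\|^2\le\frac{(d+1)\|e\|^2+d\sigma^2}b .$$

*Proof.* By rotation invariance, assume that $e$ is a nonnegative multiple of the first basis vector. Let $A^j$ be the columns of $A$. The residual $r=\|e\|A^1-\sigma n$ has law $\mathcal N(0,(\|e\|^2+\sigma^2)R)$.

For $j\ge2$, the column $A^j$ is independent of $r$. So $g_j$ is centered, with variance at most $(\|e\|^2+\sigma^2)/b$.

The quadratic form $(A^1)^\top WA^1$ has mean $1$ and variance at most $2/b$. It is uncorrelated with $(A^1)^\top Wn$. So $g_1$ has mean $\|e\|$ and variance at most $(2\|e\|^2+\sigma^2)/b$. ∎

**Proof of item 1.** Apply Lemma 7 with $x=0$ and $b=\mathcal N_B(R)$. The projection does not increase the error. ∎

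**Proof of item 2.** Let $m=h\tau$, for an integer $h\ge3$ chosen below. By Proposition 1, we may take $b=\sqrt{mB}/4$. Set

$$\frac1\gamma=1+\frac{d+1+4d\sigma^2/\varepsilon}b,\qquad J=\Big\lceil\frac{\ln(4/\varepsilon)}\gamma\Big\rceil .$$

Suppose first that the $J$ blocks are independent. Let $e_j$ be the error after $j$ blocks. By Lemma 7,

$$\mathbb E\|e_{j+1}\|^2\le\Big(1-2\gamma+\gamma^2\big(1+\tfrac{d+1}b\big)\Big)\mathbb E\|e_j\|^2+\frac{\gamma^2d\sigma^2}b\le(1-\gamma)\,\mathbb E\|e_j\|^2+\frac{\gamma\varepsilon}4 .$$

Hence $\mathbb E\|e_J\|^2\le\varepsilon/2$.

We now compare with the true law. After whitening each block, the retained values of $z$ have covariance $I+\mathcal E$. The diagonal blocks of $\mathcal E$ vanish, and block $(i,j)$ has norm at most $e^{-h|i-j|}$. Thus $\|\mathcal E\|\le4e^{-h}\le1/2$, and

$$\mathrm{KL}\big(\mathcal N(0,I+\mathcal E)\,\|\,\mathcal N(0,I)\big)\le\tfrac12\|\mathcal E\|_F^2\le8mJe^{-2h}.$$

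The stream consists of $d+1$ independent copies of $z$. By Pinsker's inequality, its retained blocks are within total variation $2e^{-h}\sqrt{(d+1)mJ}$ of independent blocks.

Since $b\ge1/4$, the number $J$ is bounded by a polynomial in $d$, $\sigma$ and $1/\varepsilon$. Some $h=\mathcal O(\ln(2d\tau(1+\sigma)/\varepsilon))$ therefore makes this distance at most $\varepsilon/16$. Squared errors are at most $4$, so the true mean squared error is at most $3\varepsilon/4$. The number of samples is at most

$$2mJ=\mathcal O\Big(\Big(m+d\sqrt{\frac mB}\,\Big(1+\frac{\sigma^2}\varepsilon\Big)\Big)\ln\frac4\varepsilon\Big).\qquad∎$$

**Finite precision.** Let $\varepsilon'=\min\{1,\varepsilon\}$. Round every stored number toward zero, to a multiple of $\iota$. We have $\|F_t\|\le1$ and $\|u_t\|\le1$. Also $\|p_t\|\le\|W\|_F\le2/\lambda$, because $\operatorname{tr}(WRW^\top R)\le4$.

Rounding errors in $H$ therefore add up without amplification. The error made in one block is at most $\iota$ times a fixed polynomial in $d$, $T$, $1/\lambda$ and the largest data entry. Iterates stay in the unit ball, so this adds at most four times that amount to the squared error in each step of the recursion. A value of $\iota$ that is inverse polynomial in $d$, $T$, $1+\sigma$, $1/\lambda$ and $1/\varepsilon'$ thus adds at most $\varepsilon'/4$ to the final risk.

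Finally, all stored numbers are bounded by a polynomial in the same quantities, except with probability $\varepsilon'/16$. Outputting $0$ in case of overflow adds at most another $\varepsilon'/4$. This gives the stated word length. ∎
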